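# The Maximal Information Coefficient at Every Grid Budget: Exact Limits and Gaussian Fluctuations

Claude

*Autonomous unpublished manuscript*

## 1 Overview

The maximal information coefficient (MIC) of Reshef et al. [1] is the largest normalized mutual information that a grid with fewer than $B$ cells extracts from $n$ data points. Theorem 1 in the supplement to [1] concerns budgets with $B\to\infty$ and $B=O(n^{1-\varepsilon})$. It states that a heuristic approximation of MIC tends to 0 under independence, and that MIC stays away from 0 under dependence. The limit was later identified as a population quantity $\mathrm{MIC}_*$ [2]. Lazarsfeld and Johnson [3] found a gap in that proof and repaired it for $B=O(n^a)$ with $a<1/2$. For budgets proportional to $n$, the simulations in [1, Figure S1] suggest that the score of independent data depends only on $B/n$.

We prove the following about the exact statistic, for pairs $(X,Y)$ with continuous marginals.

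- For every distribution, MIC is asymptotically equal to $\Phi(B/n)$, almost surely and uniformly over all large budgets $B$. The curve $\Phi$ is given by a variational formula, and $\Phi(0)=\mathrm{MIC}_*$. (Theorem 1)
- A linear budget strictly inflates the score of every distribution with finite mutual information and $\mathrm{MIC}_*<1$. The limit reaches 1 at an explicit budget, which is $B=n$ under independence. (Theorem 2)
- Exact critical values cannot compensate for this inflation. Among diverging budgets $B=O(n)$, the MIC test detects every dependent distribution if and only if $B=o(n)$. (Theorem 3)
- Suppose the mutual information is positive and finite and the optimal population partition is unique. Then MIC is asymptotically normal at rate $\sqrt n$ for every diverging sublinear budget, including the default $n^{0.6}$. No smoothness is required. (Theorem 4)
- For dependent pairs with a positive Lipschitz copula density and $n^{1/4}\ll B\ll\sqrt n/\log n$, we find the limit law of $\sqrt n(\mathrm{MIC}-\mathrm{MIC}_*)$, with no uniqueness assumption. (Theorem 5)

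The case $B/n\to0$ of Theorem 1 contains the convergence results for MIC in [2, 3], and also Theorem 1 of [1], since the heuristic never exceeds MIC. That case is a short consequence of the method of Lugosi and Nobel [4]. Our contribution is the rest of the curve, its consequences, and the limit laws. We do not obtain a closed form for $\Phi$, or a nondegenerate limit law under independence.

Several ideas are borrowed. Penalized segmentation costs are standard in change-point analysis [5]. Writing a limit as the integral of a local subadditive constant goes back to Beardwood, Halton and Hammersley [6]. Linearizing an optimal value through the Efron–Stein inequality is the method of del Barrio and Loubes for transportation costs [7].

## 2 Main definitions

### 2.1 MIC and its population value

Logarithms are in base 2, $H$ is Shannon entropy, and $h$ is binary entropy. "W.h.p." means with probability tending to 1.

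Let $Z_t=(X_t,Y_t)$, $t\ge1$, be independent copies of $(X,Y)$. MIC depends only on ranks, so we may and do assume that both marginals are uniform on $[0,1]$. Write $P$ for the law of $(X,Y)$, $P_0$ for the uniform law on the square, and $P_n$ for the empirical law of $D_n=\{Z_1,\dots,Z_n\}$. We write $Q\psi$ for the integral of a function $\psi$ under a law $Q$.

For a grid $G$ with $k$ columns and $r$ rows, some possibly empty, put $|G|=kr$ and $\|G\|=\min\{k,r\}$. Let $I(Q|_G)$ be the mutual information between row and column under $Q$.

**Definition 2.1** ([1, 2]). The *score* of a grid with $\|G\|\ge2$ is $S_n(G)=I(P_n|_G)/\log\|G\|$. For $B>4$, and with $G$ ranging over such grids,
$$\mathrm{MIC}_B(D_n)=\max_{|G|<B}S_n(G),\qquad \mathrm{MIC}_*=\sup_G\frac{I(P|_G)}{\log\|G\|}.$$

Two-by-two grids show that $\mathrm{MIC}_*=0$ exactly when $X$ and $Y$ are independent.

An *axis partition* $\theta$ consists of an axis and cut points $0\le a_1\le\dots\le a_{r-1}\le1$, where $r=r(\theta)\ge2$. Let $\Theta_r$ be the set of those with $r$ bins. The distance between two axis partitions is $\max_i|a_i-a_i'|$ if they have the same axis and size, and 1 otherwise. Each $\Theta_r$ is compact. The *short side* of a grid is its partition with $\|G\|$ bins, taken to be the rows in case of a tie.

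We write all definitions and arguments for partitions of the $y$-axis. For the other axis, exchange the coordinates. Let $\theta(y)\in[r]$ be the bin containing $y$. Let $p_\theta$ be the law of $\theta(Y)$, and let $\pi_\theta(x)$ be its conditional law given $X=x$.

### 2.2 The limit curve

Once the rows are fixed, reading the points from left to right produces a word in the alphabet $[r]$. Choosing columns amounts to cutting this word into pieces.

**Definition 2.2.** For a word $w$, let $L(w)$ be its length times the entropy of its letter frequencies. For $\lambda\ge0$, let
$$F_\lambda(w)=\min_{w=w_1\cdots w_k}\Big\{\sum_{j=1}^kL(w_j)+\lambda(k-1)\Big\},$$
where the minimum is over all factorizations into consecutive pieces. If $W$ consists of $m$ independent letters with law $\pi$, put
$$g^{(m)}_\lambda(\pi)=\frac{\mathbb E F_\lambda(W)}m,\qquad g_\lambda(\pi)=\lim_{m\to\infty}g_\lambda^{(m)}(\pi).$$

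Lemma 3.4 shows that the limit exists and is within $\lambda/m$ of the polynomial $g_\lambda^{(m)}$.

**Definition 2.3.** For $\theta\in\Theta_r$ and $\kappa,c\ge0$, let
$$R_\theta(\kappa)=\sup_{\lambda\ge0}\Big\{\int_0^1g_\lambda(\pi_\theta(x))\,dx-\lambda\kappa\Big\},\qquad V_c(\theta)=\frac{H(p_\theta)-R_\theta(c/r)}{\log r}.$$
The *limit curve* of $P$ is
$$\Phi(c)=\Phi_P(c)=\sup_{r\ge2}\ \sup_{\theta\in\Theta_r}V_c(\theta).$$
The *run density* of $\theta$ is $\rho(\theta)=1-\int_0^1\|\pi_\theta(x)\|_2^2\,dx$.

We will see that $R_\theta(\kappa)$ is the row entropy left unexplained by the best $\kappa n$ columns.

## 3 Proofs about MIC

### 3.1 Preliminaries

The first lemma is a form of the continuity estimate in [2, Appendix B].

**Lemma 3.1.** *If two laws on a table with $r\ge2$ rows are within total variation distance $\varepsilon$, their mutual informations differ by at most $5\sqrt\varepsilon\log r$.*

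*Proof.* We may assume the distance equals $\varepsilon$. Write the laws as $(1-\varepsilon)Q+\varepsilon Q_1$ and $(1-\varepsilon)Q+\varepsilon Q_2$. Conditioning on the mixture component changes each mutual information by at most $h(\varepsilon)$. The difference is therefore at most $\varepsilon\log r+2h(\varepsilon)$, and $h(\varepsilon)\le2\sqrt\varepsilon$. □

Let $\Delta_n(K)$ be the supremum of $|P_n(A)-P(A)|$ over all unions $A$ of cells of a grid with at most $K$ cells. Grids with one row or column are allowed here, and $\Delta_n(K)=0$ for $K<1$. The next lemma follows [4].

**Lemma 3.2.** *There is an absolute constant $C_0$ such that $\mathbb E\Delta_n(K)\le C_0(K/n)^{1/3}$. Moreover, $\Pr[\Delta_n(K)>\mathbb E\Delta_n(K)+u]\le e^{-2nu^2}$.*

*Proof.* We may assume that $K$ is an integer in $[1,n]$. At most $K$ intervals can split $n$ given numbers in at most $\sum_{j\le K}\binom nj\le(en/K)^K$ ways. The sets $A$ thus have at most $S=2^K(en/K)^{2K}$ traces on $n$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums give
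$$\mathbb E\Delta_n(K)\le2\sqrt{2\ln(2S)/n}\le C_0(K/n)^{1/3}.$$
The tail bound is the bounded differences inequality [8]. □

By Lemma 3.1,
$$\sup_{|G|<B}\Big|S_n(G)-\frac{I(P|_G)}{\log\|G\|}\Big|\le5\sqrt{\Delta_n(B)}.\tag{1}$$

We will also need the effect of a single point. Put $d(m)=m\log m-(m-1)\log(m-1)$. Then $\log m\le d(m)\le\log(em)$ and $d(m)-\log(em)\to0$. Adding a point $z$ to $n-1$ others changes the product of sample size and mutual information by
$$\ell(z)=d(n)+d(N'_{\rm cell})-d(N'_{\rm row})-d(N'_{\rm col}),\tag{2}$$
where the counts refer to the cell, row and column of $z$, and include $z$.

**Lemma 3.3.** *Let $T_n$ be the largest score in a nonrandom family of grids, which may depend on $n$. Then $T_n-\mathbb ET_n\to0$ almost surely.*

*Proof.* By (2), replacing one point changes any score by at most $4\log(en)/n$. Bounded differences gives
$$\Pr[|T_n-\mathbb ET_n|>u]\le2\exp\big(-nu^2/(8\log^2(en))\big),$$
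which is summable in $n$. □

We turn to the segmentation cost.

**Lemma 3.4.** *For every probability vector $\pi$ on $[r]$:*

1. *The limit $g_\lambda(\pi)$ exists, and $g_\lambda^{(m)}\le g_\lambda\le g_\lambda^{(m)}+\lambda/m$.*
2. *$g_\lambda(\pi)$ increases to $H(\pi)$ as $\lambda\to\infty$.*
3. *$g_\lambda(\pi)\le\lambda(1-\|\pi\|_2^2)$, with equality for $\lambda\le1$.*

*Proof.* Concavity of entropy gives $L(uv)\ge L(u)+L(v)$. Restricting and concatenating factorizations then yields
$$F_\lambda(u)+F_\lambda(v)\le F_\lambda(uv)\le F_\lambda(u)+F_\lambda(v)+\lambda.\tag{3}$$
Part 1 follows from Fekete's lemma.

For part 2, note that $g_\lambda^{(m)}(\pi)\le\mathbb EL(W)/m\le H(\pi)$. The first inequality is an equality once $\lambda\ge m\log r$, and $\mathbb EL(W)/m\to H(\pi)$ as $m\to\infty$.

For part 3, let $\mathrm{ch}(w)$ count adjacent unequal letters. Then $\mathbb E\,\mathrm{ch}(W)=(m-1)(1-\|\pi\|_2^2)$, and cutting at every change gives $F_\lambda\le\lambda\,\mathrm{ch}$. For equality when $\lambda\le1$, it suffices to show $L(w)\ge\mathrm{ch}(w)$ for every word. Let $s$ be the largest letter frequency in $w$. If $s\le1/2$, then $L(w)\ge|w|$. Otherwise,
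$$L(w)\ge|w|h(s)\ge2(1-s)|w|\ge\mathrm{ch}(w).\qquad\square$$

It follows that $R_\theta$ is finite, nonnegative, nonincreasing and convex, hence continuous on $(0,\infty)$. It also follows that
$$R_\theta(0)=H(\theta(Y)\mid X),\qquad R_\theta(\kappa)=0\iff\kappa\ge\rho(\theta).\tag{4}$$

In particular, $V_0(\theta)=I(X;\theta(Y))/\log r$. By data processing, this bounds $I(P|_G)/\log\|G\|$ for every grid with short side $\theta$. Grids with many equal columns approach the bound, because the column averages of $\pi_\theta$ converge to $\pi_\theta$ in $L^1$. Thus $\Phi(0)=\mathrm{MIC}_*$, a characterization due to [2].

Moving the cuts by at most $\delta$ changes $\theta(Y)$ with probability at most $r\delta$. Hence $\rho$ is continuous on $\Theta_r$, and by Lemma 3.1 so is $V_0$.

### 3.2 MIC follows the limit curve for every distribution and every budget

**Theorem 1.** *Let $(X,Y)$ have continuous marginals. Then $\Phi$ is continuous and nondecreasing, $\Phi(0)=\mathrm{MIC}_*$, and $\min\{c,1\}\le\Phi(c)\le1$. For every sequence $b_n\to\infty$,*
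$$\sup_{B\ge b_n}\big|\mathrm{MIC}_B(D_n)-\Phi(B/n)\big|\to0\quad\text{almost surely}.$$

We first find the limiting score of grids whose short side has a fixed size. We then show that the remaining grids gain almost nothing from sampling noise.

#### 3.2.1 Grids with a fixed number of rows

Let $J_n(\theta,k)$ be the largest value of $I(P_n|_G)$ over grids with rows $\theta$ and $k$ columns.

**Proposition 3.5.** *Fix $r$, and let $k_n/n\to\kappa\in(0,\infty)$. Then*
$$\sup_{\theta\in\Theta_r}\big|J_n(\theta,k_n)-H(p_\theta)+R_\theta(\kappa)\big|\to0$$
*in probability, and $H(p_\theta)-R_\theta(\kappa)$ is continuous in $\theta$.*

*Proof.* First fix $\theta$ and write $\pi=\pi_\theta$. Let $W_n$ list the labels $\theta(Y_t)$ in increasing order of $X_t$. Let $E_n$ be the least value of $\sum_jL(w_j)$ over factorizations of $W_n$ into at most $k_n$ pieces. The $x$-values are almost surely distinct, so
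$$nJ_n(\theta,k_n)=L(W_n)-E_n.$$
Since $L(W_n)/n\to H(p_\theta)$, we must show that $E_n/n\to R_\theta(\kappa)$.

*Block frequencies.* Divide $W_n$ into blocks of a fixed length $m$ and a shorter remainder. We claim that the fraction of blocks equal to $v\in[r]^m$ converges in probability to
$$\nu_m(v)=\int_0^1\prod_{j=1}^m\pi_{v_j}(x)\,dx.$$
Given the ordered values $X_{(t)}$, the blocks are independent. By Chebyshev's inequality, the fraction is within $o_P(1)$ of the average over blocks $b$ of $\prod_j\pi_{v_j}(X_{(bm+j)})$.

If $\pi$ is continuous, this average converges to $\nu_m(v)$, because $\max_t|X_{(t)}-t/n|\to0$. In general, replace $\pi$ by a continuous simplex-valued function $\pi'$. By the law of large numbers, the average and the integral each change by at most $m\int\|\pi-\pi'\|_1+o_P(1)$. The last integral can be made arbitrarily small, which proves the claim.

*Lower bound.* By (3), $E_n+\lambda k_n$ is at least the sum of $F_\lambda$ over the blocks. Therefore
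$$E_n/n\ge\int_0^1 g_\lambda^{(m)}(\pi(x))\,dx-\lambda\kappa-o_P(1).$$
Choosing $\lambda$ and then $m$ brings the constant on the right arbitrarily close to $R_\theta(\kappa)$.

*Upper bound.* Take $m>2/\kappa$ and consider the following finite linear program. Assign to each $v\in[r]^m$ a probability distribution on its factorizations. With $v$ drawn from $\nu_m$, minimize the expected total $L$-cost per letter, subject to an expected number of cuts per letter of at most $\kappa-2/m$. Making no cuts is feasible. By linear programming duality, the minimum equals
$$\sup_{\lambda\ge0}\Big\{\int_0^1 g_\lambda^{(m)}(\pi(x))\,dx-\lambda(\kappa-2/m)\Big\}\le R_\theta(\kappa-2/m).$$

Now cut $W_n$ at every block boundary. For each $v$, factorize the blocks equal to $v$ in the optimal proportions. Rounding affects a number of blocks that is bounded in $n$. The result has at most $(\kappa-1/m+o_P(1))n$ pieces, which is fewer than $k_n$ w.h.p. Thus
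$$E_n/n\le R_\theta(\kappa-2/m)+o_P(1).$$
Letting $m\to\infty$ proves convergence for fixed $\theta$.

*Uniformity.* Let $\theta,\theta'\in\Theta_r$ be within distance $\delta<1$. By the Glivenko–Cantelli theorem, they label at most a fraction $r\delta+o(1)$ of the points differently, uniformly over such pairs. Lemma 3.1 gives
$$|J_n(\theta,k_n)-J_n(\theta',k_n)|\le5\sqrt{r\delta+o(1)}\,\log r.$$
The limit is therefore continuous, and a finite net of $\Theta_r$ gives uniform convergence. □

#### 3.2.2 Grids with many rows and many columns

**Lemma 3.6.** *For $c\ge0$ and $\varepsilon>0$ there is an integer $r_0=r_0(c,\varepsilon)\ge2$, independent of $P$, such that w.h.p. every grid with $|G|\le(c+1)n$ and $\|G\|>r_0$ has score at most $\mathrm{MIC}_*+\varepsilon$.*

*Proof.* By Lemma 3.2, choose $\gamma\in(0,1)$ so that $5\sqrt{\Delta_n(\gamma n)}\le\varepsilon/2$ w.h.p. Put $M=\lceil2(c+1)/\gamma\rceil$, and choose $r_0\ge M$ with $\log M\le(\varepsilon/2)\log r_0$.

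Suppose $G$ has $r>r_0$ rows and $k\ge r$ columns. Merge consecutive columns in groups of at most $M$, leaving $\lceil k/M\rceil\le2k/M$ columns. The resulting grid $G'$ has at most $\gamma n$ cells, and merging loses at most $\log M$ bits. By Lemma 3.1,
$$I(P_n|_G)\le I(P_n|_{G'})+\log M\le I(P|_{G'})+\varepsilon\log r.$$
Finally, $I(P|_{G'})\le I(P|_G)\le\mathrm{MIC}_*\log r$. □

*Proof of Theorem 1.* Each $V_c(\theta)$ lies in $[0,1]$ and is nondecreasing and concave in $c$. Hence $\Phi$ is nondecreasing, and $\Phi(c')\le(c'/c)\Phi(c)$ for $c'>c>0$. This gives continuity on $(0,\infty)$.

For a median split $\theta$ we have $H(p_\theta)=1$ and $\rho(\theta)\le1/2$. By (4) and convexity, $R_\theta(c/2)\le1-c$ for $c\le1$. Thus $\Phi(c)\ge\min\{c,1\}$.

Suppose $B(n)/n\to c\in(0,\infty)$. A grid with $\|G\|=r$ may use $\lceil B/r\rceil-1$ bins on its other axis. By Proposition 3.5, the best score of such grids converges in probability to $\max_{\Theta_r}V_c$. Together with Lemma 3.6 and the inequality $\Phi(c)\ge\mathrm{MIC}_*$, this shows that $\mathrm{MIC}_B(D_n)\to\Phi(c)$ in probability. If $B\to\infty$ and $B/n\to0$, the same conclusion with $c=0$ follows from (1) and Lemma 3.2. In both cases Lemma 3.3 makes the convergence almost sure.

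Applying (1) and Lemma 3.2 with $B=cn$ now gives $\Phi(c)\le\mathrm{MIC}_*+5\sqrt{C_0}\,c^{1/6}$. So $\Phi$ is also continuous at 0.

For uniformity, fix an integer $N$ and apply the convergence just proved to the budgets $\min\{b_n,\sqrt n\}$ and $jn/N$ for $1\le j\le N$. MIC is nondecreasing in $B$ and at most $1=\Phi(1)$. The upper limit of the supremum in the theorem is therefore at most $\max_j\{\Phi(j/N)-\Phi((j-1)/N)\}$. Let $N\to\infty$. □

### 3.3 Linear budgets inflate MIC, which reaches 1 at an explicit threshold

Call $\theta$ *optimal* if $V_0(\theta)=\mathrm{MIC}_*$, and let $\Theta^*$ be the set of optimal partitions. Under independence, every partition is optimal. If $0<I(X;Y)<\infty$, then $\Theta^*$ is nonempty and compact, because $V_0$ is continuous and $V_0(\theta)\le I(X;Y)/\log r(\theta)$.

**Theorem 2.** *Suppose $\mathrm{MIC}_*<1$, and let $c>0$.*

1. *If $I(X;Y)<\infty$, then $\Phi(c)>\mathrm{MIC}_*$.*
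2. *$\Phi(c)=1$ if and only if $c\ge r\rho(\theta)$ for some $r\ge2$ and some partition $\theta$ of either axis into $r$ equal bins.*

*In particular, for independent variables and $B\to\infty$, MIC tends to 1 if and only if $\liminf B/n\ge1$.*

*Proof.* For part 1, take an optimal $\theta\in\Theta_r$. If $\rho(\theta)>0$, then (4) and convexity give $R_\theta(c/r)<R_\theta(0)$. Hence $V_c(\theta)>\mathrm{MIC}_*$.

If $\rho(\theta)=0$, then $H(p_\theta)=\mathrm{MIC}_*\log r<\log r$. Move $\theta$ slightly along the segment toward the equipartition, obtaining $\theta'$. Concavity gives $H(p_{\theta'})>H(p_\theta)$, while continuity gives $\rho(\theta')<c/r$. By (4), $V_c(\theta')=H(p_{\theta'})/\log r>\mathrm{MIC}_*$.

For part 2, (4) shows that $V_c(\theta)=1$ exactly when $\theta$ is an equipartition with $r\rho(\theta)\le c$. It remains to show that the supremum defining $\Phi(c)$ is attained when it equals 1. Take $0<\varepsilon<1-\mathrm{MIC}_*$. Proposition 3.5 and Lemma 3.6 give $V_c\le\mathrm{MIC}_*+\varepsilon$ on $\Theta_r$ for all $r>r_0$. On the remaining compact set, $V_c$ is continuous by Proposition 3.5.

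Under independence an equipartition has $r\rho(\theta)=r-1$. The last assertion now follows from Theorem 1. □

### 3.4 Exact critical values do not repair a linear budget

Inflation alone need not harm a test, since the score can be compared with its exact null distribution. However, a linear budget also makes the optimal grid ignore part of the square.

Fix $\alpha\in(0,1/2)$. Let $t_n$ be the least number with $\Pr_{P_0}[\mathrm{MIC}_B(D_n)>t_n]\le\alpha$. The *MIC test* rejects independence when $\mathrm{MIC}_B(D_n)>t_n$.

**Theorem 3.** *For every $c\in(0,\infty)$ there is an $\varepsilon>0$ with the following property. If $B/n\to c$, and $P$ has uniform marginals and agrees with $P_0$ outside $[0,\varepsilon]^2$, then*
$$\Phi_P(c)=\Phi_{P_0}(c),\qquad\limsup_n\Pr\nolimits_P[\mathrm{MIC}_B(D_n)>t_n]\le2\alpha.$$
*Consequently, if $B\to\infty$ and $B=O(n)$, the MIC test has power tending to 1 against every dependent pair with continuous marginals if and only if $B=o(n)$.*

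*Proof.* Put $s=\min\{c,1\}$ and $r_0=r_0(c,s/4)$. Choose $0<\varepsilon\le s/20$ with
$$h(2\varepsilon)<\frac s2\log\frac{r_0}{r_0-1}.\tag{5}$$
The laws $P$ and $P_0$ are within total variation distance $\varepsilon^2$. So Lemma 3.1 gives $\mathrm{MIC}_*\le5\varepsilon\le s/4$. The following then hold w.h.p.:

- MIC exceeds $s/2$, by Theorem 1.
- Every grid with $\|G\|>r_0$ and $|G|<B$ scores at most $s/2$, by Lemma 3.6.
- Each of the strips $x\le\varepsilon$ and $y\le\varepsilon$ contains at most $2\varepsilon n$ points.

On this event, a maximizing grid has a short side with $r\le r_0$ bins, say its rows. Suppose it has a horizontal line at height at most $\varepsilon$. Merging its bottom row with the next loses at most $h(2\varepsilon)$ bits. The merged grid has information at most $\mathrm{MIC}_B(D_n)\log(r-1)$, also when $r=2$. Thus $\mathrm{MIC}_B(D_n)\log\frac r{r-1}\le h(2\varepsilon)$, contradicting (5).

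Let $T_n$ be the best score among grids with $|G|<B$ whose horizontal lines all lie above $\varepsilon$. Define $T_n'$ likewise using vertical lines. We have shown that $\mathrm{MIC}_B(D_n)=\max\{T_n,T_n'\}$ w.h.p. This applies to $P_0$ as well as to $P$.

The statistic $T_n$ depends only on the pairs $(X_t,\max\{Y_t,\varepsilon\})$. These have the same law under $P$ and $P_0$, because the two measures agree on $\{y>\varepsilon\}$ and have the same $x$-marginal. Hence $T_n$ has the same law under both, and so does $T_n'$. Since $T_n,T_n'\le\mathrm{MIC}_B(D_n)$,
$$\Pr\nolimits_P[\mathrm{MIC}_B(D_n)>t_n]\le\Pr\nolimits_{P_0}[T_n>t_n]+\Pr\nolimits_{P_0}[T_n'>t_n]+o(1)\le2\alpha+o(1).$$
By Lemma 3.3, MIC equals $\max\{\mathbb ET_n,\mathbb ET_n'\}+o_P(1)$ under either law. The two limits are therefore equal.

If $B=O(n)$ but $B\ne o(n)$, apply this result along a subsequence on which $B/n\to c>0$. For $P$, one may spread the mass $\varepsilon^2$ of the corner square uniformly along its diagonal. If $B=o(n)$, Theorem 1 shows that $t_n\to0$, while MIC has a positive limit under every dependent law. □

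The undetected distribution in this proof has infinite mutual information.

### 3.5 MIC has Gaussian fluctuations at every sublinear budget

For $\theta\in\Theta_r$, define the normalized information density
$$\psi_\theta(x,y)=\frac1{\log r}\log\frac{\pi_{\theta,i}(x)}{p_{\theta,i}},\qquad i=\theta(y).$$
Then $P\psi_\theta=V_0(\theta)$. All moments of $\psi_\theta$ are finite, since $\Pr[\pi_{\theta,\theta(Y)}(X)\le s]\le rs$.

**Theorem 4.** *Suppose $0<I(X;Y)<\infty$ and $\Theta^*$ is finite. Let $B\to\infty$ with $B=o(n)$. There are nonrandom numbers $m_n(\theta)\to\mathrm{MIC}_*$ such that*
$$\mathrm{MIC}_B(D_n)=\max_{\theta\in\Theta^*}\big\{m_n(\theta)+(P_n-P)\psi_\theta\big\}+o_P(n^{-1/2}).$$
*Suppose also that all optimal partitions have the same information density $\psi$, as happens when there is only one. Then, with $m_n=\max_\theta m_n(\theta)$,*
$$\sqrt n\,\big(\mathrm{MIC}_B(D_n)-m_n\big)\Rightarrow N(0,\operatorname{Var}\psi).$$

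We begin by locating the short side of a maximizing grid.

**Lemma 3.7.** *Suppose $0<I(X;Y)<\infty$, $B\to\infty$ and $B=o(n)$. Then the short side $\hat\theta$ of a maximizing grid satisfies $\operatorname{dist}(\hat\theta,\Theta^*)\to0$ in probability.*

*Proof.* By (1), Lemma 3.2 and Theorem 1, $V_0(\hat\theta)\ge\mathrm{MIC}_*-o_P(1)$. The bound $V_0\le I(X;Y)/\log r$ confines $\hat\theta$ w.h.p. to finitely many of the compact sets $\Theta_r$. On these, $V_0$ is continuous. □

Fix $\theta\in\Theta^*$ with $r$ bins. No bin has length zero, since $\mathrm{MIC}_*>0$ and otherwise deleting that bin would raise $V_0$. Let $\delta_n>0$ tend to 0. Let $T_n(\theta)$ be the best score among grids with $\lceil B/r\rceil-1$ columns whose row partition is within $\delta_n$ of $\theta$. For large $n$ this is at most MIC, and at least the score of any fixed grid with short side $\theta$. Hence $T_n(\theta)\to\mathrm{MIC}_*$ in probability.

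**Proposition 3.8.** *Under the hypotheses of Lemma 3.7, $\operatorname{Var}(T_n(\theta)-P_n\psi_\theta)=o(1/n)$.*

*Proof.* Put $\pi=\pi_\theta$, $\iota=\psi_\theta\log r$, and
$$U=nT_n(\theta)\log r-\sum_{t=1}^n\iota(Z_t).$$
Independently of the sample and of each other, draw a uniform index $\tau\in[n]$ and a point $Z'\sim P$. Let $U'$ be the value of $U$ after $Z_\tau$ is replaced by $Z'$. The Efron–Stein inequality [8, Theorem 3.1] states that
$$\operatorname{Var}U\le n\,\mathbb E(U-U')_+^2.$$

Choose a grid $\hat G$ attaining $T_n(\theta)$, as a function of the original sample. For instance, take the first such grid in an enumeration of grids with rational lines. This grid is still available after the replacement, so
$$U-U'\le\big(\ell(Z_\tau)-\iota(Z_\tau)\big)-\big(\ell(Z')-\iota(Z')\big).$$
Here $\ell(z)$ is the increment (2) from adding $z$ to $D_n\setminus\{Z_\tau\}$ in $\hat G$. It suffices to prove that $\ell(z)-\iota(z)\to0$ in $L^2$ for both $z=Z_\tau$ and $z=Z'$.

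Given the sample, these two points have laws $P_n$ and $P$. Unconditionally, both have law $P$. Let $N_{\rm cell},N_{\rm row},N_{\rm col}$ be the counts of the original sample in the cell, row and column of $z$. Each count $N'$ in (2) satisfies $\max\{N,1\}\le N'\le N+1$.

*Moments.* For $0<s\le1/2$, the inequality $N'_{\rm cell}\le sN'_{\rm col}$ implies
$$N_{\rm col}\ge\frac1{2s}\qquad\text{and}\qquad N_{\rm cell}\le2sN_{\rm col}.$$
Let $A_s$ be the union of the cells with these two properties. Then $P_n(A_s)\le2rs$. At most $2sn$ columns meet $A_s$. After merging the columns between them, we see that $A_s$ is empty or is a union of cells of a grid with at most $6rsn$ cells. For either choice of $z$, Lemma 3.2 gives
$$\Pr[N'_{\rm cell}\le sN'_{\rm col}]\le2rs+C_0(6rs)^{1/3}.$$
Thus $\log(N'_{\rm col}/N'_{\rm cell})$ has exponential tails, uniformly in $n$.

Outside an event of exponentially small probability, every row of $\hat G$ contains at least $n\min_ip_{\theta,i}/2$ points. On the exceptional event, $\log(n/N'_{\rm row})\le\log n$. It follows that $\ell(z)-\iota(z)$ is bounded in $L^4$, so convergence in probability is enough.

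*Cell counts diverge.* For fixed $M$, the cells with at most $M$ points have total $P_n$-mass at most $MB/n$. Their $P$-mass is at most $MB/n+\Delta_n(B)$. Hence $N_{\rm cell}\to\infty$ in probability, and
$$\ell(z)=\log\frac{N_{\rm cell}}{N_{\rm col}}-\log\frac{N_{\rm row}}n+o_P(1).\tag{6}$$

*The fitted probabilities converge.* Let $\hat\pi(x)$ be the empirical row distribution in the column containing $x$, defined arbitrarily for columns with no points. Let $\bar\pi(x)$ be the average of $\pi$ over that column. Comparing column masses, then cell masses, then the two row partitions gives
$$\int_0^1\|\hat\pi-\bar\pi\|_1\,dx\le4\Delta_n(B)+2r\delta_n=o_P(1).$$

Let $G^\circ$ have the columns of $\hat G$ and the rows $\theta$. By Lemmas 3.1 and 3.2, $I(P|_{G^\circ})=T_n(\theta)\log r+o_P(1)$. Therefore
$$\int_0^1\mathrm{KL}(\pi(x)\,\|\,\bar\pi(x))\,dx=I(X;\theta(Y))-I(P|_{G^\circ})=o_P(1).$$
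Pinsker's inequality now gives $\int\|\hat\pi-\pi\|_1\,dx=o_P(1)$.

We need the same conclusion at the sample points. Choose a fixed simplex-valued step function $\pi'$ with $\int\|\pi-\pi'\|_1<\eta$. The function $\|\hat\pi-\pi'\|_1$ is bounded by 2 and is constant on each of $B+O(1)$ intervals. By Lemma 3.2, its sample mean is within $o_P(1)$ of its integral. The law of large numbers for $\|\pi-\pi'\|_1$ then gives
$$\frac1n\sum_t\|\hat\pi(X_t)-\pi(X_t)\|_1\le2\eta+o_P(1).$$
Since $\eta$ is arbitrary, $\hat\pi(x)-\pi(x)\to0$ in probability for both choices of $z=(x,y)$.

Finally, w.h.p. $y$ is farther than $\delta_n$ from every cut of $\theta$, so its row in $\hat G$ is $i=\theta(y)$. Then $N_{\rm cell}/N_{\rm col}=\pi_i(x)+o_P(1)$ and $N_{\rm row}/n=p_{\theta,i}+o_P(1)$. The variable $\pi_i(x)$ is almost surely positive, and its law does not depend on $n$. So (6) yields $\ell(z)-\iota(z)\to0$ in probability. □

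*Proof of Theorem 4.* By Lemma 3.7, we can let $\delta_n\to0$ so slowly that $\mathrm{MIC}_B(D_n)=\max_{\theta\in\Theta^*}T_n(\theta)$ w.h.p. Put $m_n(\theta)=\mathbb ET_n(\theta)$, and apply Proposition 3.8 to each of the finitely many $\theta$. The normal limit follows from the classical central limit theorem. □

**Remark 3.9.** Let the density be $1+s$ on the two diagonal quadrants and $1-s$ on the others, with $0<s<1$. The two median splits retain all the mutual information, while every other two-bin partition loses some. Partitions with $r\ge3$ have $V_0\le I(X;Y)/\log3$. So $\Theta^*$ consists of the median splits, and for both of them $\psi$ is the logarithm of the density. MIC is asymptotically normal, with
$$\operatorname{Var}\psi=\frac{1-s^2}4\log^2\frac{1+s}{1-s}.$$

### 3.6 For smooth densities, the limit law can be centered at the population value

The centering in Theorem 4 includes the bias of MIC. For smooth densities and a suitable range of budgets, the population value itself can be used, and $\Theta^*$ need not be finite. The likelihood-ratio union bound below is familiar from minimum description length estimation [9].

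**Theorem 5.** *Suppose $P\ne P_0$ has a strictly positive Lipschitz density $f$ on $[0,1]^2$. If $B/n^{1/4}\to\infty$ and $B\log n=o(\sqrt n)$, then*
$$\sqrt n\,\big(\mathrm{MIC}_B(D_n)-\mathrm{MIC}_*\big)\Rightarrow\sup_{\theta\in\Theta^*}\mathbb G(\theta),$$
*where $\mathbb G$ is a centered Gaussian process with covariance $\operatorname{Cov}(\psi_\theta,\psi_{\theta'})$.*

*Proof.* The hypotheses imply $0<I(X;Y)<\infty$. Let $r_1$ be the largest size of an optimal partition, and put $\mathbb G_n(\theta)=\sqrt n(P_n-P)\psi_\theta$ for $r(\theta)\le r_1$.

The ratio $\pi_{\theta,i}(x)/p_{\theta,i}$ is the average of $f(x,\cdot)$ over bin $i$. It is bounded above and away from zero, and it is Lipschitz in $x$ and in the cuts. As $\theta$ ranges over a ball of small radius $\delta$, the function $\psi_\theta$ thus varies by $O(\delta)$ outside strips of total probability $O(\delta)$. So the class is covered by $O(\delta^{-r_1})$ brackets of $L^2(P)$-size $O(\sqrt\delta)$. A class with finite bracketing entropy integral is Donsker [10, Theorem 19.5]. Hence $\mathbb G_n\Rightarrow\mathbb G$ in the supremum norm, and $\mathbb G_n$ is asymptotically equicontinuous in $\theta$.

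*Upper bound.* W.h.p. no two sample coordinates on the same axis are within $n^{-3}$. We may then choose a maximizing grid whose lines are multiples of $n^{-3}$.

There are $n^{O(B)}$ pairs consisting of such a lattice grid with fewer than $B$ cells and a table of counts summing to $n$. Fix one pair. Let $\theta$ be its short side, and let $q(i\mid j)$ be the conditional row frequencies in the table, taken uniform in empty columns. Writing $j(x)$ for the column of $x$, the product
$$\prod_{t=1}^n\frac{q(\theta(Y_t)\mid j(X_t))}{\pi_{\theta,\theta(Y_t)}(X_t)}$$
has expectation at most 1. By Markov's inequality and a union bound, w.h.p. all these products are at most $n^{O(B)}$.

Apply this to the maximizing grid, with short side $\hat\theta$, and its observed table. The empirical row entropy is at most the sample mean of $-\log p_{\hat\theta,\hat\theta(Y_t)}$. Thus, w.h.p.,
$$\mathrm{MIC}_B(D_n)\le P_n\psi_{\hat\theta}+O(B\log n/n).$$
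Since $P\psi_{\hat\theta}\le\mathrm{MIC}_*$, Lemma 3.7 and equicontinuity give
$$\sqrt n\,(\mathrm{MIC}_B(D_n)-\mathrm{MIC}_*)\le\sup_{\Theta^*}\mathbb G_n+o_P(1).$$

*Lower bound.* Fix $\theta\in\Theta^*$ with $r$ bins. Let $G$ have rows $\theta$ and $\lceil B/r\rceil-1$ equal columns. Let $\bar\pi$ be the column average of $\pi_\theta$, and put $\xi(x,y)=\log(\pi_{\theta,i}(x)/\bar\pi_i(x))$ with $i=\theta(y)$. Let $\hat p$ be the empirical row distribution. Empirical frequencies maximize the likelihood within each column, so
$$I(P_n|_G)\ge(\log r)P_n\psi_\theta-P_n\xi-\mathrm{KL}(\hat p\,\|\,p_\theta).$$

The last term is $O_P(1/n)$. The Lipschitz property gives $\xi=O(1/B)$ uniformly and $P\xi=\int\mathrm{KL}(\pi_\theta\|\bar\pi)\,dx=O(B^{-2})$. Hence
$$P_n\xi=O(B^{-2})+O_P(B^{-1}n^{-1/2})=o_P(n^{-1/2}).$$
It follows that $\sqrt n(\mathrm{MIC}_B(D_n)-\mathrm{MIC}_*)\ge\mathbb G_n(\theta)-o_P(1)$. Finite nets of the compact set $\Theta^*$ and equicontinuity extend this bound to $\sup_{\Theta^*}\mathbb G_n$. The two bounds match, and the continuous mapping theorem completes the proof. □
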